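\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\args}{\mathcal{A}}
\newcommand{\cons}{\mathcal{C}}

\title{A Short Proof for the Polynomial-time Fragment of\\
Epistemic Probabilistic Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic probabilistic argumentation describes beliefs in $n$ arguments by
probability functions over $2^n$ possible worlds. Potyka showed that, for linear
atomic constraints, satisfiability and entailment nevertheless reduce to small
linear programs, and so can be solved in polynomial time when the coefficients
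are rational. We give a simpler proof, in which the correctness of both programs
follows from one telescoping sum. It replaces the product distribution of the
original proof with the classical distribution on a chain of $n+1$ worlds. As in
the original, polynomial-time linear programming is used to solve the programs;
no other result is imported. For satisfiable rational constraints, the proof also
constructs a satisfying probability function explicitly in polynomial time.
\end{abstract}

\section{Introduction}

In abstract argumentation \cite{Dung95}, a debate is represented by a graph whose
edges record which arguments attack which others. Bipolar frameworks add edges for
support \cite{CL13}. The epistemic approach to probabilistic argumentation
\cite{Thimm12,Hunter13} attaches degrees of belief to the arguments. These degrees
come from a probability function over sets of arguments, and the edges are given
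meaning by constraints on that function.

Hunter and Thimm \cite{HT16} posed two reasoning problems in this setting.
\emph{Satisfiability} is the question whether the constraints can be met at all,
and \emph{entailment} asks how small and how large the belief in an argument can
be when they are met. Both problems range over functions with exponentially many
values. The main result of Potyka \cite[Theorems 4.3 and 4.4]{Potyka18} is that,
if the constraints are linear inequalities in the probabilities of single
arguments, then both are solved by linear programs of polynomial size. For rational
coefficients, this gives polynomial-time algorithms.

The proof in \cite{Potyka18} sets up a bijection between equivalence classes of
probability functions and assignments of numbers in $[0,1]$ to the arguments. Its
central step builds a product distribution on all $2^n$ worlds. An induction shows
that the products sum to $1$, and a further factorization computes the
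probabilities of the arguments.

We shorten this as follows. Sort the desired degrees of belief, and give the world
that consists of the $k$ most believed arguments the gap between the $k$-th degree
and the next one. A single telescoping sum then shows both that the weights add up
to $1$ and that every argument receives its degree. No product, induction or
equivalence class is needed. The distribution itself is not new: it is the chain
distribution behind the Lov\'asz extension \cite{Lovasz83,Dughmi09}. Our
contribution is to derive Potyka's theorems from it, and we verify everything that
we need about it.

Sections \ref{sec:background} and \ref{sec:constraints} fix the definitions.
Section \ref{sec:algorithms} contains the whole proof. Section \ref{sec:models},
which the proof does not depend on, shows that $n+1$ worlds are optimal in the
worst case and that the appeal to linear programming cannot be avoided. We compare
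the proof with the alternatives in Section \ref{sec:related}.

\section{Background}
\label{sec:background}

A bipolar argumentation framework consists of a set of arguments
$\args=\{A_1,\dots,A_n\}$, $n\ge 1$, and two binary relations on $\args$, called
attack and support. The subsets $w\subseteq\args$ are the \emph{possible worlds}.
A \emph{probability function} $P$ gives each world a non-negative weight $P(w)$,
with total weight $1$. The probability of an argument $A$ is
\[
  P(A)=\sum_{w\subseteq\args,\ A\in w}P(w),
\]
which is a number in $[0,1]$.

The two relations matter only through the constraints that one derives from them.
For instance, \emph{coherence} requires $P(A)+P(B)\le 1$ whenever $A$ attacks $B$,
and \emph{support-coherence} requires $P(A)\le P(B)$ whenever $A$ supports $B$.
Further examples can be found in \cite{HT16,Potyka18}.

\section{Linear Atomic Constraints}
\label{sec:constraints}

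We use the constraint language and the problem names of \cite{Potyka18}.

\begin{definition}
A \emph{linear atomic constraint} has the form
$\sum_{i=1}^n c_i\cdot\pi(A_i)\le c_0$, with real coefficients $c_0,\dots,c_n$ and
a formal symbol $\pi$. A probability function $P$ \emph{satisfies} it if the
inequality holds with $P(A_i)$ in place of $\pi(A_i)$. If $P$ satisfies every
member of a set $\cons$ of constraints, we write $P\models\cons$ and call $P$ a
\emph{model} of $\cons$. The set is \emph{satisfiable} if it has a model.
\end{definition}

Lower bounds are obtained by changing signs, and an equation abbreviates two
inequalities. From now on, $\cons$ is a finite set of constraints
\[
  \sum_{i=1}^n c^{(j)}_i\cdot\pi(A_i)\le c^{(j)}_0,\qquad 1\le j\le m.
\]
The two problems are:
\begin{description}
\item[PArgAtSAT:] Does $\cons$ have a model?
\item[PArgAtENT:] For satisfiable $\cons$ and an argument $A_k$, find the minimum
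and the maximum of $P(A_k)$ over the models $P$ of $\cons$.
\end{description}
Running times refer, as usual, to rational coefficients written in binary. This
convention is implicit in \cite{Potyka18}, and the follow-up paper \cite{PPH19}
defines the constraints over $\mathbb{Q}$. The reductions to linear programs hold
for arbitrary real coefficients.

\section{Polynomial-time Algorithms from a Chain of Worlds}
\label{sec:algorithms}

Like \cite{Potyka18}, we leave the solution of linear programs to a general
algorithm.

\begin{fact}[Khachiyan \cite{Khachiyan79}; see {\cite[Chapter 13]{Schrijver86}}]
\label{fact:lp}
Given a linear program with rational data, one can decide whether it has an optimal
solution, and if so compute one, in time polynomial in its binary encoding length.
\end{fact}

This fact alone does not give the theorems, because the linear programs that
define our problems have $2^n$ variables. The task is to get down to one variable
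per argument. Reading $\pi(A_i)$ as a variable $x_i$ turns $\cons$ into the
polytope
\[
  K(\cons)=\Big\{x\in[0,1]^n \;\Big|\;
  \sum_{i=1}^n c^{(j)}_i x_i\le c^{(j)}_0 \text{ for } 1\le j\le m\Big\}.
\]
Its points are exactly the degrees of belief that models can have.

\begin{lemma}
\label{lem:chain}
$K(\cons)=\{(P(A_1),\dots,P(A_n))\mid P\models\cons\}$.
\end{lemma}

\begin{proof}
The inclusion $\supseteq$ holds by the definition of a model. Conversely, let
$x\in K(\cons)$. Number the arguments so that $x_1\ge\dots\ge x_n$, and put $x_0=1$
and $x_{n+1}=0$. For $0\le k\le n$, give the world $w_k=\{A_1,\dots,A_k\}$, where
$w_0=\emptyset$, the weight $P(w_k)=x_k-x_{k+1}\ge 0$. Give all other worlds weight
$0$. Telescoping yields
\begin{equation}
\label{eq:telescope}
  P(w_i)+P(w_{i+1})+\dots+P(w_n)=x_i \qquad (0\le i\le n).
\end{equation}
For $i=0$, this says that $P$ is a probability function. For $i\ge1$, it says that
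$P(A_i)=x_i$, because $A_i\in w_k$ exactly when $k\ge i$. Since $x\in K(\cons)$, it
follows that $P\models\cons$.
\end{proof}

Both of Potyka's theorems, with the original linear programs, can be read off from
the lemma.

\begin{theorem}[{\cite[Theorem 4.3]{Potyka18}}]
\label{thm:sat}
A finite set $\cons$ of linear atomic constraints is satisfiable if and only if the
linear program
\begin{align*}
  \text{minimize}\quad & s_1+\dots+s_m\\
  \text{subject to}\quad
   & \sum_{i=1}^n c^{(j)}_i x_i\le c^{(j)}_0+s_j \qquad (1\le j\le m),\\
   & x\in[0,1]^n,\quad s\ge 0
\end{align*}
has minimum $0$. For rational coefficients, PArgAtSAT is solvable in polynomial
time.
\end{theorem}

\begin{proof}
The objective is non-negative on the feasible region, and the feasible points of
value $0$ are exactly the points $(x,0)$ with $x\in K(\cons)$. So the program has
minimum $0$ if and only if $K(\cons)\neq\emptyset$, which by Lemma \ref{lem:chain}
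means that $\cons$ has a model. For rational coefficients, the program has
polynomial encoding length, and Fact \ref{fact:lp} applies.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.4]{Potyka18}}]
\label{thm:ent}
Let $\cons$ be a satisfiable finite set of linear atomic constraints and let
$A_k\in\args$. The minimum and the maximum of $P(A_k)$ over the models of $\cons$
exist and are the values of the linear programs
\[
  \min\{x_k\mid x\in K(\cons)\}\qquad\text{and}\qquad
  \max\{x_k\mid x\in K(\cons)\}.
\]
For rational coefficients, PArgAtENT is solvable in polynomial time.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:chain}, we have
$\{P(A_k)\mid P\models\cons\}=\{x_k\mid x\in K(\cons)\}$. This set has a least and
a greatest element because $K(\cons)$ is non-empty and compact. For rational
coefficients, Fact \ref{fact:lp} computes both in polynomial time.
\end{proof}

This completes the proof. We illustrate it on a small framework.

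\begin{example}
Let $A$ attack $B$ and let $D$ support $B$. We impose coherence and
support-coherence, together with $\pi(A)=0.3$ and $\pi(D)=0.4$. With coordinates in
the order $A,B,D$, the polytope is $\{(0.3,t,0.4)\mid 0.4\le t\le 0.7\}$. Hence the
entailed bounds for $B$ are $0.4$ and $0.7$. At $t=0.7$, the sorted order is
$B,D,A$, and the gaps in the sequence $1,\,0.7,\,0.4,\,0.3,\,0$ give the model
\[
\begin{array}{c|cccc}
 w    & \emptyset & \{B\} & \{B,D\} & \{B,D,A\}\\ \hline
 P(w) & 0.3       & 0.3   & 0.1     & 0.3
\end{array}
\]
The last world contains $B$ together with its attacker. This is permitted, since
atomic constraints restrict only the probabilities of single arguments.
\end{example}

\section{Small Models and the Role of Linear Programming}
\label{sec:models}

The proof has two ingredients, a chain of $n+1$ worlds and an algorithm for linear
programming. We now check how far either could be reduced. First, the chain is
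small enough to be written out, and no construction can always do with fewer
worlds. By the \emph{size} of a model we mean the number of worlds to which it
gives positive weight.

\begin{proposition}
\label{prop:small}
For satisfiable $\cons$ with rational coefficients and an argument $A_k$, models of
size at most $n+1$ that attain the minimum and the maximum of $P(A_k)$ can be
listed in polynomial time. For every $n$, some satisfiable set of rational linear
atomic constraints has no model of size at most $n$.
\end{proposition}

\begin{proof}
Compute optimal points of the programs in Theorem \ref{thm:ent} and apply the
construction of Lemma \ref{lem:chain} to each. The construction requires one sort
and $n+1$ subtractions.

For the second claim, identify worlds with their characteristic vectors in
$\{0,1\}^n$. Then $(P(A_1),\dots,P(A_n))=\sum_w P(w)\,w$. If $P$ has size at most
$n$, this vector lies in the affine hull of at most $n$ worlds. There are finitely
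many such hulls, and each is closed and has dimension less than $n$. Removing them
from $(0,1)^n$ leaves a non-empty open set, which contains a rational point $x$.
The constraints $\pi(A_i)=x_i$, $1\le i\le n$, are satisfiable by Lemma
\ref{lem:chain}, but have no model of size at most $n$.
\end{proof}

Second, every proof of Theorem \ref{thm:sat} has to use, or else establish, that
systems of linear inequalities can be decided in polynomial time.

\begin{proposition}
\label{prop:lp}
Deciding whether a rational system $My\le b$ has a real solution reduces in
polynomial time to PArgAtSAT.
\end{proposition}

\begin{proof}
There is a fixed polynomial $p$ with non-negative integer coefficients such that
every solvable rational system of encoding length $\ell$ has a solution whose
entries have absolute value at most $R=2^{p(\ell)}$
\cite[Chapter 10]{Schrijver86}. Introduce an argument $A_i$ for each variable
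$y_i$, substitute $R\,(2\pi(A_i)-1)$ for $y_i$, and move the constants to the
right-hand sides. This produces in polynomial time a set $\cons$ such that
$K(\cons)\neq\emptyset$ exactly when the system is solvable. Now apply Lemma
\ref{lem:chain}.
\end{proof}

\section{Related Work}
\label{sec:related}

Theorems \ref{thm:sat} and \ref{thm:ent}, their linear programs and the idea of
using one variable per argument are due to Potyka \cite{Potyka18}, who calls the
points of $[0,1]^n$ probability labellings. Our numbering and comparison refer to
this technical report; we have not consulted the full text of the journal version
\cite{Potyka19}. Potyka, Polberg and Hunter \cite{PPH19} take over the two lemmas
on equivalence classes \cite[Lemmas 4.1 and 4.2]{Potyka18} to study belief updates.
We are not aware of an earlier proof of the theorems by means of a chain of worlds.

Part of the length of the original proof is bookkeeping, so it is fairer to compare
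with its shortest form. One can drop the equivalence classes and just accept each
$A_i$ independently with probability $x_i$, which gives
\[
  Q(w)=\prod_{A_i\in w}x_i\prod_{A_i\notin w}(1-x_i).
\]
Recent work also passes from degrees of belief to probability functions in this way
\cite{Brouat26}. To verify it, one must evaluate a sum of $2^n$ products for the
total weight and a sum of $2^{n-1}$ products for each argument, by induction or
repeated distributivity, or else quote the corresponding facts about product
measures. This is routine, but the chain needs less. It uses no multiplication, its
sums have at most $n+1$ terms, and the total weight is just the case $i=0$ of
\eqref{eq:telescope}. It also gives more: $Q$ has size $2^n$ for every
$x\in(0,1)^n$, so it does not provide the explicit models of Proposition
\ref{prop:small}. Another shortcut would be to quote that the cube $[0,1]^n$ is the
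convex hull of $\{0,1\}^n$. That statement, however, is Lemma \ref{lem:chain} for
$\cons=\emptyset$, and thus is the very step to be proved.

The chain distribution is standard in combinatorial optimization, where Lov\'asz
\cite{Lovasz83} used it to extend set functions to the cube. Dughmi's survey
\cite[Section 3.1.2]{Dughmi09} gives exactly the weights of Lemma \ref{lem:chain}
and notes that they have the prescribed marginals. In probability theory, it is the
comonotone coupling of Bernoulli variables, which attains the upper
Fr\'echet--Hoeffding bound: draw one number $t$ uniformly from $[0,1]$ and accept
every $A_i$ with $t<x_i$.

Small models are also familiar from probabilistic logic \cite{Nilsson86,GKP88}.
There they arise as basic solutions of the linear program over all worlds, and
\cite{Potyka18} uses this argument to prove membership in NP for richer constraint
languages. It shows that a small model exists once some model is known to exist.
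For atomic constraints, Lemma \ref{lem:chain} gives existence and smallness in the
same step.

\section{Discussion and Future Work}

We derived the linear programs for satisfiability and entailment under linear
atomic constraints from the single identity \eqref{eq:telescope}. For rational
coefficients, this gives Potyka's polynomial-time algorithms, and it lets them
return an explicit model along with each bound.

The chain is meant as a certificate and not as a preferred belief state, since it
correlates the arguments as positively as their probabilities allow. In particular,
the maximum entropy results of \cite{Potyka18} are statements about the product
distribution, and we have not reproved them here. Finally, Proposition
\ref{prop:small} concerns only the worst case. When models are shown to users as
explanations, it may be worthwhile to look for smaller ones on particular
instances.

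\end{document}
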